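# Fault-Tolerant Learning by Counting Truth Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Fault-tolerant PAC learning, introduced by Wu, Wang and Grama (2024), asks for a model that predicts well when its own parameters are corrupted. We give short proofs of the three main theorems of their paper. Both upper bounds for adversarial faults follow from one counting lemma, and the lower bound follows from an embedding of ordinary classification. For threshold networks with deletion faults, we replace a recursive construction by one observation: on a given input, each wire carries one of two values that are known in advance. The shorter proof covers every feed-forward architecture and improves the bound by a factor of the width. We also correct the bound for $B$ adversarial faults. Its factor $\log(1/\epsilon)$ should be $\log(2B)$, and with this change it is optimal.

## 1. Introduction

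A model deployed on unreliable hardware may not compute the function it was trained to compute. A connection can break, or a stored weight can change. It is natural to ask how much data is needed to select the model that best withstands such faults.

Wu et al. (2024) formalize the question as follows. Each index $\mathbf w$ of a binary class $\mathcal H=\{h_{\mathbf w}\}$ comes with a set $\mathcal U(\mathbf w)$ of possible faults, which may be randomized. On each example, $\mathbf w$ is charged for the worst of them. The sample complexity $\mathcal M(\epsilon,\delta)$ is the number of examples needed to come within $\epsilon$ of the best index with probability $1-\delta$.

**Our contributions.** All the upper bounds below have the form $O\big((D+\log(1/\delta))/\epsilon^2\big)$, and the table lists $D$. Here $V=\mathsf{VC}(\mathcal H)$, and the network has input dimension $d$, width $N$ and depth $L$. We keep the theorem numbers of Wu et al.

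| Theorem | Faults | Wu et al. (2024) | This paper |
|---|---|---|---|
| 1 | random | $V$ | $V$ |
| 2(a) | at most $B$, general | $B^2V$ | $B^2V$ |
| 2(b) | at most $B$, adversarial | $BV\log(1/\epsilon)$ | $BV\log(2B)$ |
| 3 | edge deletions | $\tilde O(d^2N^2+dLN^3+L^2N^4)$ | $d^2N+LN^3+(dN+LN^2)\log(2LN)$ |

We also recover their lower bound, which is linear in $B$. Their bound in row 2(b) cannot be proved as printed, because it fails when $\epsilon$ is fixed and $B$ grows (Proposition 1). Ours implies it whenever $\epsilon\le 1/(2B)$, and always implies the $\tilde O$ version stated in their introduction.

The proofs are simpler in three ways.

(i) The two adversarial upper bounds share one argument, Lemma 2. The largest saving is in Theorem 3. Its original proof constructs sets of arrays layer by layer, solves recurrences for their lengths and cardinalities, and builds an injection from a decoding rule. We need none of these steps.

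(ii) The lower bound identifies the faulty loss with a classification loss. This replaces a conditional calculation with intersections of random sets.

(iii) We work with the losses themselves, which removes the auxiliary pair-valued class, its loss function and the case distinction on labels. For Theorems 1 and 2(a) this is the only saving, and the underlying ideas are those of Wu et al.

The upper bounds use only textbook facts that the original proofs also use. No lemma of Wu et al. is assumed.

**Related work.** The closest work is Wu et al. (2024), and we know of no later proof of its theorems. From it we take inequality (2) below, which we prove, and the idea of moving a deletion from a weight to the signal that it multiplies. Our proof of (2) follows the two-point proof of the contraction principle (Meir & Zhang, 2003; Maurer, 2016). Its consequence for maxima is also known (Mohri et al., 2018, Lem. 9.1).

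Lemma 2 is a variant of the classical multiplication of growth functions, used for unions by Blumer et al. (1989) and for networks by Baum & Haussler (1989). In particular, the VC bound behind Theorem 2(b) is due to Blumer et al. Enlarging a sample by its possible corruptions is familiar from robust learning (Montasser et al., 2019; Attias et al., 2022). Counting hidden neurons by their Boolean functions is standard in the study of network capacity (Baldi & Vershynin, 2019). Our step is to notice that one table per neuron accounts for all deletion patterns at once.

That unions require a logarithmic factor was proved by Eisenstat & Angluin (2007), and for halfspaces by Csikós et al. (2019).

## 2. Problem Formulation

Let $\mathcal H=\{h_{\mathbf w}:\mathbf w\in\mathcal W\}$ be a class of functions $\mathcal X\to\{0,1\}$ with VC-dimension $1\le V<\infty$. For an example $z=(\mathbf x,y)$, put $\mathrm{err}_{\mathbf w}(z)=1\{h_{\mathbf w}(\mathbf x)\ne y\}$. These error functions also have VC-dimension $V$, since the labels only flip fixed coordinates of a pattern. Throughout, $\epsilon,\delta\in(0,1/2]$, logarithms are natural, implied constants are absolute, and the usual measurability conventions apply.

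**Fault-types.** A *fault-type* assigns to each $\mathbf w$ a nonempty set $\mathcal U(\mathbf w)$ of distributions on $\mathcal W$. The *faulty loss* and the loss class are

$$\ell_{\mathbf w}(z)=\sup_{p\in\mathcal U(\mathbf w)}\mathbb E_{\mathbf u\sim p}\,\mathrm{err}_{\mathbf u}(z),\qquad \mathcal L=\{\ell_{\mathbf w}:\mathbf w\in\mathcal W\}.$$

The fault-type is *random* if each $\mathcal U(\mathbf w)$ has one element. It is *adversarial* if all its distributions are point masses. In that case we regard $\mathcal U(\mathbf w)$ as a subset of $\mathcal W$, and $\mathcal L$ is a binary class.

**Fault-tolerant PAC learning.** The risk of $\mathbf w$ under a distribution $\mathcal D$ is $R(\mathbf w)=\mathbb E_{z\sim\mathcal D}\,\ell_{\mathbf w}(z)$. The sample complexity $\mathcal M(\epsilon,\delta)$ is the least $n$ for which some rule, given $n$ independent examples from any $\mathcal D$, returns $\hat{\mathbf w}\in\mathcal W$ with

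$$\Pr\big[R(\hat{\mathbf w})-\inf_{\mathbf w}R(\mathbf w)\ge\epsilon\big]\le\delta .$$

Our upper bounds are attained by minimizing the empirical faulty risk, to within $1/n$ if there is no minimizer.

**Classical tools.** We write $\sigma_i$ and $\sigma_{ij}$ for independent uniform signs, and set

$$\mathsf{Rad}_n(\mathcal F)=\sup_{z_1,\dots,z_n}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(z_i).$$

**Fact 1** (Sauer's lemma; Shalev-Shwartz & Ben-David, 2014, Lem. 6.10). *A binary class of VC-dimension at most $k$ has at most $\sum_{i\le k}\binom Mi$ restrictions to $M$ points. For every $t\ge1$, this sum is at most $t^k(1+1/t)^M\le t^ke^{M/t}$.*

**Fact 2** (Wainwright, 2019, Ex. 5.24; Shalev-Shwartz & Ben-David, 2014, Thm. 26.5). *There is an absolute constant $C$ such that:*

*(i) every binary class $\mathcal F$ of VC-dimension at most $D$ satisfies $\mathsf{Rad}_n(\mathcal F)\le C\sqrt{D/n}$;*

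*(ii) if a $[0,1]$-valued loss class satisfies this inequality for all $n$, then empirical risk minimization has sample complexity $O\big((D+\log(1/\delta))/\epsilon^2\big)$.*

The last fact is needed only for claims of tightness in $\epsilon$ and $\delta$.

**Fact 3** (Anthony & Bartlett, 1999, Thm. 5.2). *For $\epsilon,\delta<1/64$, ordinary agnostic learning of a class of VC-dimension $m\ge1$ requires $\Omega\big((m+\log(1/\delta))/\epsilon^2\big)$ examples.*

## 3. Main Results

We first treat arbitrary VC classes and then threshold networks.

### 3.1. General Characterizations

**Warm-up: random fault-types.** This case needs only that an average is at most a supremum.

**Theorem 1.** *Every random fault-type satisfies*

$$\mathcal M(\epsilon,\delta)=O\left(\frac{V+\log(1/\delta)}{\epsilon^2}\right).$$

*The bound is tight in the absence of faults.*

*Proof.* With $p$ ranging over all distributions on $\mathcal W$, Fact 2(i) gives

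$$\mathbb E\sup_p\sum_{i=1}^n\sigma_i\,\mathbb E_{\mathbf u\sim p}\,\mathrm{err}_{\mathbf u}(z_i)\ \le\ \mathbb E\sup_{\mathbf u}\sum_{i=1}^n\sigma_i\,\mathrm{err}_{\mathbf u}(z_i)\ \le\ C\sqrt{Vn}.\tag{1}$$

Now apply Fact 2(ii). Tightness is Fact 3. □

**General fault-types.** We begin with the lower bound. Adversarial faults can make the loss class imitate the errors of an unrestricted classifier.

**Lemma 1.** *Let $\mathcal W$ be infinite, and let $\mathbf x_{i,b}$, for $i\in[m]$ and $b\in\{0,1\}$, be distinct points. Suppose that for every $g\in\{0,1\}^m$, the pointwise maximum of some $B$ members of $\mathcal H$ equals $1\{g_i\ne b\}$ at each $\mathbf x_{i,b}$. Then some adversarial fault-type with $|\mathcal U(\mathbf w)|\le B$ for all $\mathbf w$ satisfies*

$$\mathcal M(\tfrac18,\tfrac17)>\frac m2,\qquad \mathcal M(\epsilon,\delta)=\Omega\left(\frac{m+\log(1/\delta)}{\epsilon^2}\right)\quad\text{for }\epsilon,\delta<\tfrac1{64}.$$

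*Proof.* Fix a surjection $\mathbf w\mapsto g^{\mathbf w}$ onto $\{0,1\}^m$, and let $\mathcal U(\mathbf w)$ index the $B$ functions supplied for $g^{\mathbf w}$. Then

$$\ell_{\mathbf w}(\mathbf x_{i,b},0)=1\{g^{\mathbf w}_i\ne b\},$$

which is the classification loss of $g^{\mathbf w}$ on the example $(i,b)$. A fault-tolerant learner is therefore an ordinary learner for all binary functions on $[m]$, and Fact 3 gives the second bound.

The first bound is the no-free-lunch argument. Draw a uniform target $g$, and generate examples $(i,g_i)$ with $i$ uniform, so that the optimal risk is zero. After at most $m/2$ examples, at least half the bits of $g$ are unseen, so the learner's expected risk is at least $1/4$. A successful learner would have expected risk below $\frac17+\frac67\cdot\frac18=\frac14$. □

The next lemma gives both adversarial upper bounds. Think of a model as having $r$ components, and suppose that its loss on an example can be read from a table of values of each component. The entries to be read may depend on the example, but not on the model.

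**Lemma 2.** *Let $\mathcal L$ be binary. For each $j\in[r]$, let $\{c_{j,\mathbf w}:\mathbf w\in\mathcal W\}$ be a binary class of VC-dimension at most $k_j$. For each example $z$, let $Q_j(z)$ be a set of at most $q_j$ points in the domain of that class, where $q_j\ge1$. Suppose that $\ell_{\mathbf w}(z)=\ell_{\mathbf w'}(z)$ whenever $c_{j,\mathbf w}$ and $c_{j,\mathbf w'}$ agree on $Q_j(z)$ for all $j$. Then*

$$\mathsf{VC}(\mathcal L)\le 6\sum_{j=1}^r k_j\log(2rq_j).$$

*Proof.* Let $z_1,\dots,z_m$ be shattered. The losses on these examples are determined by the restrictions of the $c_{j,\mathbf w}$ to the sets $\bigcup_iQ_j(z_i)$, which have at most $mq_j$ points. Fact 1 with $t=2rq_j$ gives

$$2^m\le\prod_{j=1}^r\Big((2rq_j)^{k_j}e^{m/(2r)}\Big)=e^{m/2}\prod_{j=1}^r(2rq_j)^{k_j}.$$

Take logarithms and use $\log2-\frac12>\frac16$. □

**Theorem 2.** *Consider fault-types with $|\mathcal U(\mathbf w)|\le B$ for all $\mathbf w$.*

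*(a) Every such fault-type satisfies*

$$\mathcal M(\epsilon,\delta)=O\left(\frac{B^2V+\log(1/\delta)}{\epsilon^2}\right).$$

*(b) Every adversarial one satisfies*

$$\mathcal M(\epsilon,\delta)=O\left(\frac{BV\log(2B)+\log(1/\delta)}{\epsilon^2}\right).$$

*(c) For every $V$, there is a class of VC-dimension $V$ that admits, for every $B$, an adversarial one with $\mathcal M(\frac18,\frac17)>BV/2$.*

*Proof.* (a) List $\mathcal U(\mathbf w)$ as $p_{1,\mathbf w},\dots,p_{B,\mathbf w}$, with repetitions if necessary. Fix $z_1,\dots,z_n$ and put $a_{ij}(\mathbf w)=\mathbb E_{\mathbf u\sim p_{j,\mathbf w}}\mathrm{err}_{\mathbf u}(z_i)$, so that $\ell_{\mathbf w}(z_i)=\max_ja_{ij}(\mathbf w)$. For each $i$ and each bounded $F:\mathcal W\to\mathbb R$, we claim that

$$\mathbb E\sup_{\mathbf w}\big[F(\mathbf w)+\sigma_i\ell_{\mathbf w}(z_i)\big]\le\mathbb E\sup_{\mathbf w}\Big[F(\mathbf w)+\sum_{j=1}^B\sigma_{ij}a_{ij}(\mathbf w)\Big].\tag{2}$$

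Given any $\mathbf w_+,\mathbf w_-$, choose $j$ with $a_{ij}(\mathbf w_+)=\ell_{\mathbf w_+}(z_i)$. On the right of (2), take $\mathbf w=\mathbf w_\pm$ according to the single sign $\sigma_{ij}$. The terms with other signs average to zero. Since $a_{ij}(\mathbf w_-)\le\ell_{\mathbf w_-}(z_i)$, the right side is at least

$$\tfrac12\big[F(\mathbf w_+)+\ell_{\mathbf w_+}(z_i)\big]+\tfrac12\big[F(\mathbf w_-)-\ell_{\mathbf w_-}(z_i)\big].$$

The supremum of this over $\mathbf w_+,\mathbf w_-$ is the left side of (2).

Apply (2) for $i=1,\dots,n$ in turn, each time conditioning on the signs of the other examples. Then (1) gives

$$\mathbb E\sup_{\mathbf w}\sum_i\sigma_i\ell_{\mathbf w}(z_i)\le\sum_{j=1}^B\mathbb E\sup_{\mathbf w}\sum_i\sigma_{ij}a_{ij}(\mathbf w)\le CB\sqrt{Vn},$$

and Fact 2(ii) applies with $D=B^2V$.

(b) Let $c_{1,\mathbf w},\dots,c_{B,\mathbf w}\in\mathcal H$ be the faulty versions of $h_{\mathbf w}$, and let $Q_j(\mathbf x,y)=\{\mathbf x\}$. Lemma 2 gives $\mathsf{VC}(\mathcal L)\le6BV\log(2B)$. Apply Fact 2.

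(c) Take the indicators of subsets of $\mathbb N$ with at most $V$ elements. Every set of $BV$ points is a union of $B$ such subsets, so Lemma 1 applies with $m=BV$. □

The logarithm in part (b) is necessary.

**Proposition 1.** *For $V\ge5$ and $B\ge2$, the class of affine halfspaces in $\mathbb R^{V-1}$ admits an adversarial fault-type with $|\mathcal U(\mathbf w)|\le B$ and $\mathcal M(\frac18,\frac17)=\Omega(BV\log B)$. This fault-type matches Theorem 2(b) up to a constant for all $\epsilon,\delta<1/64$.*

*Proof.* The class has VC-dimension $V$. For $k\ge4$, unions of $B$ halfspaces in $\mathbb R^k$ shatter a set of $\Omega(Bk\log B)$ points (Csikós et al., 2019, Thm. 1). Pair up these points, discarding one if necessary, and apply Lemma 1. □

**Remark 1.** The second bound printed in Theorem 2 of Wu et al. would give $\mathcal M(\frac18,\frac17)=O(BV)$, contrary to Proposition 1. Their argument ends with an error of order $\sqrt{BV\log n/n}$. Solving for $n$ produces the factor $\log(BV/\epsilon)$ rather than $\log(1/\epsilon)$. Theorem 2(b) implies this repaired bound for all parameters.

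### 3.2. Neural Networks with Deletion Faults

Consider any feed-forward network with input $\mathbf x\in\mathbb R^d$, edge set $E$ and neurons $1,\dots,r$ in topological order, the last being the output. Neuron $j$ has $k_j$ incoming edges with weights $\mathbf w_j\in\mathbb R^{k_j}$. On receiving the vector $\mathbf s$, it outputs

$$c_{j,\mathbf w}(\mathbf s)=1\{\langle\mathbf w_j,\mathbf s\rangle\ge0\}.$$

As $\mathbf w_j$ varies, these functions form a class of VC-dimension $k_j$ (Shalev-Shwartz & Ben-David, 2014, Thm. 9.2). Biases can be represented by a constant input coordinate.

Let $\mathcal S$ be any nonempty family of subsets of $E$. The *deletion fault-type* is $\mathcal U(\mathbf w)=\{\mathbf w_A:A\in\mathcal S\}$, where $\mathbf w_A$ is $\mathbf w$ with the weights in $A$ set to zero. Theorem 2 would charge for the size of $\mathcal S$, which can be $2^{|E|}$. Applying Lemma 2 to the neurons avoids this cost.

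**Theorem 3.** *For every architecture and every $\mathcal S$,*

$$\mathcal M(\epsilon,\delta)=O\left(\frac{\sum_jk_j^2+|E|\log(2r)+\log(1/\delta)}{\epsilon^2}\right).$$

*In particular, for $L$ fully connected layers of width at most $N$,*

$$\mathcal M(\epsilon,\delta)=O\left(\frac{d^2N+LN^3+(dN+LN^2)\log(2LN)+\log(1/\delta)}{\epsilon^2}\right).$$

Since $\log(2LN)\le LN$, the first three terms in the last numerator sum to at most $\frac2N(d^2N^2+dLN^3+L^2N^4)$. This gives Theorem 3 of Wu et al., with the network term divided by $N$ and no logarithm of $1/\epsilon$.

**A single neuron.** As Wu et al. observe, deleting an edge has the same effect as keeping its weight and sending $0$ along it. A single neuron on input $\mathbf x$ therefore only receives vectors from $\prod_i\{0,\mathbf x[i]\}$. The same holds at any depth. We do not know which signals will reach an inner neuron, but we can list all the candidates without knowing any weights.

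*Proof of Theorem 3.* Fix $z=(\mathbf x,y)$, and regard a deleted edge as carrying $0$. Whatever the weights and the deletions, an edge leaving input coordinate $i$ carries $0$ or $\mathbf x[i]$, and an edge leaving a neuron carries $0$ or $1$. Let $Q_j(z)$ be the product of these sets over the edges entering neuron $j$. It has at most $2^{k_j}$ elements and depends only on $z$.

Suppose $c_{j,\mathbf w}$ and $c_{j,\mathbf w'}$ agree on $Q_j(z)$ for all $j$. Delete any $A\in\mathcal S$ from both networks and evaluate them on $\mathbf x$. Each neuron in turn receives the same vector of $Q_j(z)$ in both networks, and so returns the same bit. Hence $\ell_{\mathbf w}(z)=\ell_{\mathbf w'}(z)$, and Lemma 2 gives

$$\mathsf{VC}(\mathcal L)\le6\sum_jk_j\log\big(2r\cdot2^{k_j}\big)\le6\sum_jk_j^2+6|E|\log(2r).$$

Apply Fact 2. In the layered case, $r\le LN$, $|E|\le dN+LN^2$ and $\sum_jk_j^2\le d^2N+LN^3$. □

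**Remark 2.** The shortness of these proofs does not come from the sharp bound in Fact 2(i). Wu et al. derive their adversarial bounds from the lemmas of Sauer and Massart. Using those in place of Fact 2(i) multiplies our dimension terms in Theorems 2(b) and 3 by $\log(1/\epsilon)$, which still gives their Theorem 3.

## 4. Conclusion and Discussion

Both adversarial upper bounds hold for the same reason: the faulty loss is determined by the values of a few VC classes at points that do not depend on the model. With $B$ faults, the components are the faulty hypotheses, each read at one point. With deletions, they are the neurons, each read on a cube.

**Other faults.** Wu et al. suggest neuron activation faults as a further direction. A neuron whose output is stuck at $0$, stuck at $1$ or inverted still emits a bit. The proof of Theorem 3 therefore applies unchanged to the worst-case error over any fixed family of combinations of such faults and deletions.

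**Remaining questions.** We have not shown that the term $\sum_jk_j^2$ is necessary. We also do not know whether the bound of Theorem 2(b) holds for general fault-types. For maxima of convex hulls, nearly linear dependence on $B$ is available at the cost of further logarithms and deeper tools (Foster & Rakhlin, 2019; Attias et al., 2022).

## References

Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Attias, I., Kontorovich, A., and Mansour, Y. Improved generalization bounds for adversarially robust learning. *Journal of Machine Learning Research*, 23, 2022. arXiv:1810.02180.

Baldi, P. and Vershynin, R. The capacity of feedforward neural networks. *Neural Networks*, 116:288–311, 2019.

Baum, E. B. and Haussler, D. What size net gives valid generalization? *Neural Computation*, 1(1):151–160, 1989.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

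Csikós, M., Mustafa, N. H., and Kupavskii, A. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20, 2019. Theorem numbering follows arXiv:1807.07924.

Eisenstat, D. and Angluin, D. The VC dimension of $k$-fold union. *Information Processing Letters*, 101(5):181–184, 2007.

Foster, D. J. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

Maurer, A. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016. arXiv:1605.00251.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. In *Conference on Learning Theory*, PMLR 99:2512–2530, 2019.

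Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Wu, C., Wang, Y., and Grama, A. A theory of fault-tolerant learning. In *International Conference on Machine Learning*, PMLR 235:53860–53869, 2024.
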